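\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}[section]
\newtheorem{ass}{Assumption}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Pp}{\mathrm{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\md}{\mathrm{d}}
\newcommand{\tS}{\widetilde S}
\newcommand{\tH}{\widetilde H}
\newcommand{\by}{\mathbf y}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}

\title{Exact tail conditions for the almost sure limits of the largest spiked eigenvalues of a high-dimensional generalized Fisher matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how far the fourth moment assumptions can be weakened in the limit theorem for the largest eigenvalues of a generalized spiked Fisher matrix. The two samples are generated by infinite arrays of real i.i.d.\ standardized entries, their sizes are proportional to the dimension, and the population spectrum is bounded away from zero and infinity. For a distant spike of multiplicity $m$ above the bulk, we give a necessary and sufficient condition for its $s$th sample eigenvalue to converge almost surely to the usual limit for every choice of population eigenvectors. The critical moment is $4$ for the numerator sample, with a refinement depending on $s$, and $2+2/(m-s+1)$ for the denominator sample. A diagonal population shows that the latter condition is necessary. When the numerator has tails $o(t^{-4})$, convergence in probability needs only a finite variance in the denominator. We also obtain exact conditions on the denominator sample for the strong consistency of spike estimators, when the numerator has four moments.
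\end{abstract}

\end{frontmatter}

\section{Introduction}\label{Int}

Consider two independent $p$-dimensional samples
\begin{equation}\label{model}
\Sigma_1^{1/2}X\quad\text{and}\quad\Sigma_2^{1/2}Y,
\end{equation}
where the entries of $X$ and $Y$ are independent copies of standardized random variables $x$ and $y$. Let $S_1,S_2$ be the sample covariance matrices. Signal detection in coloured noise and Roy's test rest on the largest eigenvalues of the Fisher matrix $F=S_1S_2^{-1}$. When $p$ is comparable to the sample sizes, a well separated eigenvalue $\alpha$ of $\Sigma_1\Sigma_2^{-1}$, called a distant spike, produces sample eigenvalues near a biased value $\psi(\alpha)$. We ask for which laws of $x$ and $y$ this is true.

For one sample, the spiked model goes back to \cite{Joh}. Its almost sure limits were found in \cite{BaikS,BaiYao} under a finite fourth moment, by means of exact separation \cite{BS98,BS99}. With identity population covariance, the two ends of the spectrum have different requirements. The largest eigenvalue needs four moments to converge almost surely \cite{BSY}, and the smallest needs only two \cite{Tik}. Chafa\"{\i} and Tikhomirov \cite{CT} recovered the latter result in probability by rank-one updates. They asked whether their method can be used for non-white populations.

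For two samples, Wang and Yao \cite{WY} treated a finite block of spikes added to the identity. Jiang, Hu and Hou \cite{JHH} gave the almost sure limits for a general bulk and arbitrary population eigenvectors, together with an estimator of the spikes. Both papers assume four moments in both samples. Jiang, Hou, Bai and Li \cite{JHBL} obtained convergence in probability when both samples have tails $o(t^{-4})$. We know of no published necessary and sufficient condition for the almost sure limits.

Our contributions concern real data, population spectra bounded away from zero and infinity, and the largest eigenvalues. First, we find the almost sure upper limit of each such eigenvalue for all standardized $x$ and $y$. Under a tail condition on $x$ that is necessary for convergence, we also find the least possible lower limit. The result is an exact criterion. The $s$th sample eigenvalue of a distant spike of multiplicity $m$ converges to $\psi(\alpha)$ almost surely, for all population eigenvectors, if and only if
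\[
\int_0^\infty t^{4s-1}\Pp(|x|>t)^s\,\md t<\infty
\quad\text{and}\quad
\int_0^\infty t^{2r+1}\Pp(|y|>t)^r\,\md t<\infty,
\]
where $r=m-s+1$. Thus the moment assumptions of \cite{JHH} are necessary for the whole cluster, while $2+2/m$ moments of $y$ suffice for its largest member. Second, the condition on $y$ disappears when the spikes occupy a leading block, as in \cite{WY}. It is therefore the exact cost of allowing arbitrary eigenvectors. Third, we extend the theorem of \cite{Tik} to non-white populations by rank-one updates, with deviation bounds for the outliers.

Several ideas in the proofs have earlier sources. Lemma~\ref{barrier} is a form of the barrier method of \cite{BSS,SV,Yas,CT}, and its backward steps are a variant of the regularity shifts of \cite{CT}. The effect of single large entries on eigenvalues is familiar from \cite{BSY,ABP}. Integral tests involving powers of a tail occur in the strong laws for trimmed sums \cite{Mori,HMM}. Here the position of an eigenvalue in its cluster plays the part of the number of trimmed terms.

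Section~\ref{Main} states the limit theorems. Section~\ref{Est} applies them to estimation, Section~\ref{Num} gives an example, and Section~\ref{Con} concludes. All proofs are in the Supplement.

\section{The limits of the sample spiked eigenvalues under exact tail conditions}\label{Main}

Write $^*$ for transposition, and put
\[
\tS_1=\frac1{n_1}XX^*,\quad \tS_2=\frac1{n_2}YY^*,\quad
T_p=\Sigma_1^{1/2}\Sigma_2^{-1/2},\quad B_p=T_p^*T_p .
\]
The eigenvalues $\lambda_{p,1}\ge\dots\ge\lambda_{p,p}$ of $F$ are those of
\begin{equation}\label{Cp}
C_p^{1/2}\tS_1C_p^{1/2},\qquad C_p=T_p\tS_2^{-1}T_p^* .
\end{equation}
If $\tS_2$ is singular, we set the eigenvalues of $F$ and $C_p$ equal to $+\infty$. By Theorem~\ref{one}(i), this almost surely happens only finitely often.

\begin{ass}\label{A1}
$X$ and $Y$ are the upper left $p\times n_1$ and $p\times n_2$ corners of two independent infinite arrays of i.i.d.\ copies of real random variables $x$ and $y$, each with mean $0$ and variance $1$.
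\end{ass}

\begin{ass}\label{A2}
$T_p$ is nonrandom. The eigenvalues $\beta_{p,1}\ge\dots\ge\beta_{p,p}$ of $B_p$ lie in a fixed compact subset of $(0,\infty)$, and their empirical distribution tends to $H$. With $b=\max\supp H$, there is a fixed $M\ge0$ such that $\beta_{p,j}\to\beta_j>b$ for $j\le M$ and $\beta_{p,M+1}\to b$.
\end{ass}

\begin{ass}\label{A3}
As $p\to\infty$, $p/n_1\to c_1\in(0,\infty)$ and $p/n_2\to c_2\in(0,1)$.
\end{ass}

Set $\beta_j=b$ for $M<j\le\infty$. For $a>b$ define
\[
g(a)=\int\frac{t}{a-t}\,\md H(t),\quad
\chi(a)=\frac{a}{1-c_2-c_2g(a)},\quad
\psi(a)=\chi(a)\{1+c_1g(a)\},
\]
with $\chi=\psi=+\infty$ where the denominator is not positive. This $\psi$ is the function of \cite{JHH}. The classical limits are
\[
\varrho_j=\inf_{a>\beta_j}\psi(a),\qquad 1\le j\le\infty,
\]
and $\varrho_\infty$ is the right edge of the limiting spectral distribution of $F$. We put $\varrho_j=+\infty$ for $-\infty\le j\le0$. A spike $\beta_j>b$ is \emph{distant} if $\psi(\beta_j)<\infty$ and $\psi'(\beta_j)>0$. In that case $\varrho_j=\psi(\beta_j)>\varrho_\infty$, and otherwise $\varrho_j=\varrho_\infty$. These facts are checked in Section~A of the Supplement.

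The laws of the entries enter through
\[
I_s(x)=\int_0^\infty t^{4s-1}\Pp(|x|>t)^s\,\md t,\qquad
J_r(y)=\int_0^\infty t^{2r+1}\Pp(|y|>t)^r\,\md t
\]
and the two integers
\[
s_x=\min\{s\ge1:I_s(x)<\infty\},\qquad r_y=\min\{r\ge1:J_r(y)<\infty\},
\]
where $\min\emptyset=\infty$. Note that $s_x=1$ means $\E x^4<\infty$, and $r_y=1$ means $\E y^4<\infty$.

Two arrangements of a given spectrum turn out to be extremal. Both can be realized with $\Sigma_1=B_p$ and $\Sigma_2=I$.
\begin{enumerate}
\item[(L)] \emph{Leading block:} $B_p=\mathrm{diag}(B_{p,1},B_{p,2})$, where $B_{p,1}$ is $M\times M$ and has the eigenvalues $\beta_{p,1},\dots,\beta_{p,M}$.
\item[(D)] \emph{Increasing diagonal:} $B_p=\mathrm{diag}(\beta_{p,p},\dots,\beta_{p,1})$.
\end{enumerate}

\begin{thm}\label{limits}
Under Assumptions \ref{A1}--\ref{A3}, the following hold for every fixed $j\ge1$.
\begin{enumerate}
\item[{\rm(i)}] If $t^4\Pp(|x|>t)\to0$, then $\lambda_{p,j}\to\varrho_j$ in probability.
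\item[{\rm(ii)}] Almost surely, $\limsup_p\lambda_{p,j}=\varrho_{j-s_x+1}$.
\item[{\rm(iii)}] If $s_x<\infty$, then almost surely
\[
\varrho_{j+r_y-1}\le\liminf_p\lambda_{p,j}\le\varrho_j .
\]
The left inequality is an equality in case {\rm(D)}, and the right one in case {\rm(L)}.
\end{enumerate}
\end{thm}

We say that $\alpha$ has multiplicity $m$ and ranks $k+1,\dots,k+m$ if these are exactly the indices $j$ with $\beta_j=\alpha$. The phrase \emph{for all eigenvectors} means for every sequence $T_p$ with the prescribed eigenvalues $\beta_{p,j}$.

\begin{thm}\label{iff}
Under Assumptions \ref{A1}--\ref{A3}, let $\alpha>b$ be a distant spike with ranks $k+1,\dots,k+m$, and let $1\le s\le m$. Then $\lambda_{p,k+s}\to\psi(\alpha)$ almost surely for all eigenvectors if and only if
\[
I_s(x)<\infty\quad\text{and}\quad J_{m-s+1}(y)<\infty .
\]
This holds for every $s\le m$ if and only if $\E x^4+\E y^4<\infty$. In case {\rm(L)}, $\lambda_{p,k+s}\to\psi(\alpha)$ almost surely if and only if $I_s(x)<\infty$.
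\end{thm}

\begin{rmk}\label{rm1}
If $\E|y|^{2+2/r}<\infty$, then $J_r(y)<\infty$. If $\Pp(|y|>t)\asymp t^{-\nu}$, then $J_r(y)<\infty$ exactly when $\nu>2+2/r$. From the bottom of a cluster upwards, the critical exponents of the denominator are therefore $4,3,8/3,5/2,\dots$. The conditions on the numerator differ from each other on a finer scale. If $\Pp(|x|>t)\asymp t^{-4}(\log t)^{-\theta}$, then $I_s(x)<\infty$ exactly when $s\theta>1$.
\end{rmk}

The main step is a one-sample theorem. Let $\gamma_{p,1}\ge\gamma_{p,2}\ge\cdots$ be the eigenvalues of $C_p$. Their reciprocals are the eigenvalues of the sample covariance matrix $B_p^{-1/2}\tS_2B_p^{-1/2}$, listed from the smallest. Put
\[
\gamma_j=\inf_{a>\beta_j}\chi(a),\qquad \omega(t)=\E[y^2;\,y^2\ge t].
\]

\begin{thm}\label{one}
Under Assumptions \ref{A1}--\ref{A3}, fix integers $j,r\ge1$ and numbers $\eps,q>0$. There are positive constants $C,K,\delta$ such that the following hold, the inequalities being valid for large $p$.
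\begin{enumerate}
\item[{\rm(i)}] $\Pp(\gamma_{p,j}>\gamma_j+\eps)\le e^{-\delta p}$.
\item[{\rm(ii)}] $\gamma_{p,j}\to\gamma_j$ in probability. The convergence is almost sure if $\gamma_j=\gamma_\infty$, and also in case {\rm(L)}.
\item[{\rm(iii)}] If $\E|y|^{2+\kappa}<\infty$ for some $\kappa>0$ and $\gamma_{j+r-1}>\gamma_\infty$, then
\[
\Pp(\gamma_{p,j}<\gamma_{j+r-1}-\eps)\le C\omega(\delta p)^r+Cp^{-q}.
\]
\item[{\rm(iv)}] In case {\rm(D)},
\[
\Pp(\gamma_{p,j}<\gamma_{j+r}+\eps)\ge\delta\{p\,\Pp(y^2>Kp)\}^r .
\]
If $J_r(y)=\infty$, this event almost surely occurs for infinitely many $p$.
\end{enumerate}
\end{thm}

\begin{rmk}
For $B_p=I$, part {\rm(ii)} is the theorem of \cite{Tik}. The probability bounds concern one dimension at a time, so they do not depend on how different dimensions are coupled. If $\Pp(|y|>t)\asymp t^{-\nu}$ with $\nu>2$ and $\gamma_{j+r}<u<\gamma_{j+r-1}$, then $\Pp(\gamma_{p,j}<u)=O(p^{-r(\nu/2-1)})$, and case {\rm(D)} attains this order.
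\end{rmk}

\section{Estimators of the population distant spiked eigenvalues}\label{Est}

The estimator of \cite{JHH} inverts $\psi$ using the empirical Stieltjes transform of $F$. We use the same inversion formula. In place of a fixed window around the outlier, we leave out the $d=\lfloor\sqrt p\rfloor$ largest eigenvalues. For $\lambda>\lambda_{p,d+1}$ let
\[
\hat g(\lambda)=\frac1p\sum_{i>d}\frac{\lambda_{p,i}}{\lambda-\lambda_{p,i}},\qquad
\hat a(\lambda)=\lambda\,\frac{[1-(p/n_2)\{1+\hat g(\lambda)\}]_+}{1+(p/n_1)\hat g(\lambda)},
\]
and let $\hat a(\lambda)=0$ otherwise. Put $\hat\alpha_j=\hat a(\lambda_{p,j})$.

\begin{thm}\label{est}
In the setting of Theorem~\ref{iff}, suppose that $\E x^4<\infty$.
\begin{enumerate}
\item[{\rm(i)}] $\hat\alpha_{k+s}\to\alpha$ in probability.
\item[{\rm(ii)}] $\hat\alpha_{k+s}\to\alpha$ almost surely for all eigenvectors if and only if $J_{m-s+1}(y)<\infty$.
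\item[{\rm(iii)}] $m^{-1}\sum_{s\le m}\hat\alpha_{k+s}\to\alpha$ almost surely for all eigenvectors if and only if $\E y^4<\infty$.
\end{enumerate}
\end{thm}

Averaging over a cluster is the rule used in \cite{JHH} for multiple spikes. By Theorem~\ref{est}, its strong consistency requires four moments of $y$, whereas $2+2/m$ moments suffice for the estimate from the top of the cluster.

\section{Numerical Example}\label{Num}

We evaluate Theorem~\ref{limits} for the spectrum used in the simulations of \cite{JHH}. The numbers come from the formulas above and are not simulated. Here $c_1=1/2$, $c_2=1/4$ and $H=(\delta_1+\delta_2)/2$, and the spikes above the bulk are $10,7.5,7.5$. Then
\[
\varrho_1\approx15.47,\qquad\varrho_2=\varrho_3\approx12.36,\qquad\varrho_\infty\approx9.14 .
\]
Let $x$ be Gaussian, and let $y$ be a standardized Student variable with $\nu>2$ degrees of freedom. If $B_p$ is diagonal with decreasing entries, the three largest eigenvalues converge almost surely to $\varrho_1,\varrho_2,\varrho_3$ for every $\nu$. If the same entries are listed in increasing order, these values remain the upper limits, and the lower limits are as follows.
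\begin{center}
\begin{tabular}{cccc}
\hline
 & $\liminf\lambda_{p,1}$ & $\liminf\lambda_{p,2}$ & $\liminf\lambda_{p,3}$\\
\hline
$\nu>4$ & 15.47 & 12.36 & 12.36\\
$3<\nu\le4$ & 12.36 & 12.36 & 9.14\\
$8/3<\nu\le3$ & 12.36 & 9.14 & 9.14\\
$2<\nu\le8/3$ & 9.14 & 9.14 & 9.14\\
\hline
\end{tabular}
\end{center}
For $3<\nu\le4$, the second eigenvalue converges almost surely, although the first and third do not. For $\nu\le8/3$, all three outliers return to the edge of the bulk along a random subsequence.

\section{Conclusion}\label{Con}

For bounded distant spikes above the bulk, Theorem~\ref{iff} gives the weakest tail conditions under which the almost sure limits of \cite{JHH} hold for arbitrary eigenvectors. The conditions depend on the position of the eigenvalue in its cluster, and they differ between the two samples. When $c_1<1$, exchanging the samples gives the corresponding statements for spikes below the bulk. We have not treated complex entries, divergent spikes, or spikes between two bulks.

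\begin{thebibliography}{99}
\bibitem{ABP} A. Auffinger, G. Ben Arous, S. P\'ech\'e, Poisson convergence for the largest eigenvalues of heavy tailed random matrices, Ann. Inst. H. Poincar\'e Probab. Statist. 45 (2009).
\bibitem{BS98} Z. D. Bai, J. W. Silverstein, No eigenvalues outside the support of the limiting spectral distribution of large-dimensional sample covariance matrices, Ann. Probab. 26 (1998).
\bibitem{BS99} Z. D. Bai, J. W. Silverstein, Exact separation of eigenvalues of large dimensional sample covariance matrices, Ann. Probab. 27 (1999).
\bibitem{BSY} Z. D. Bai, J. W. Silverstein, Y. Q. Yin, A note on the largest eigenvalue of a large dimensional sample covariance matrix, J. Multivariate Anal. 26 (1988).
\bibitem{BaiYao} Z. D. Bai, J. Yao, On sample eigenvalues in a generalized spiked population model, J. Multivariate Anal. 106 (2012).
\bibitem{BaikS} J. Baik, J. W. Silverstein, Eigenvalues of large sample covariance matrices of spiked population models, J. Multivariate Anal. 97 (2006).
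\bibitem{BvH} A. S. Bandeira, R. van Handel, Sharp nonasymptotic bounds on the norm of random matrices with independent entries, Ann. Probab. 44 (2016).
\bibitem{BSS} J. Batson, D. A. Spielman, N. Srivastava, Twice-Ramanujan sparsifiers, SIAM J. Comput. 41 (2012).
\bibitem{CT} D. Chafa\"{\i}, K. Tikhomirov, On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence, Probab. Theory Related Fields 170 (2018).
\bibitem{HMM} H. Hatori, M. Maejima, T. Mori, Convergence rates in the law of large numbers when extreme terms are excluded, Z. Wahrsch. Verw. Gebiete 47 (1979).
\bibitem{JHBL} D. Jiang, Z. Hou, Z. D. Bai, R. Li, Invariance principle and CLT for the spiked eigenvalues of large-dimensional Fisher matrices and applications, arXiv:2203.14248.
\bibitem{JHH} D. Jiang, J. Hu, Z. Hou, The limits of the sample spiked eigenvalues for a high-dimensional generalized Fisher matrix and its applications, arXiv:1912.02819.
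\bibitem{Joh} I. M. Johnstone, On the distribution of the largest eigenvalue in principal components analysis, Ann. Statist. 29 (2001).
\bibitem{KS} S. Kochen, C. Stone, A note on the Borel--Cantelli lemma, Illinois J. Math. 8 (1964).
\bibitem{Mori} T. Mori, The strong law of large numbers when extreme terms are excluded from sums, Z. Wahrsch. Verw. Gebiete 36 (1976).
\bibitem{Nag} S. V. Nagaev, Large deviations of sums of independent random variables, Ann. Probab. 7 (1979).
\bibitem{Sil} J. W. Silverstein, Strong convergence of the empirical distribution of eigenvalues of large dimensional random matrices, J. Multivariate Anal. 55 (1995).
\bibitem{SC} J. W. Silverstein, S.-I. Choi, Analysis of the limiting spectral distribution of large dimensional random matrices, J. Multivariate Anal. 54 (1995).
\bibitem{SV} N. Srivastava, R. Vershynin, Covariance estimation for distributions with $2+\eps$ moments, Ann. Probab. 41 (2013).
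\bibitem{Tik} K. Tikhomirov, The limit of the smallest singular value of random matrices with i.i.d.\ entries, Adv. Math. 284 (2015).
\bibitem{WY} Q. Wang, J. Yao, Extreme eigenvalues of large-dimensional spiked Fisher matrices with application, Ann. Statist. 45 (2017).
\bibitem{Yas} P. Yaskov, Lower bounds on the smallest eigenvalue of a sample covariance matrix, Electron. Commun. Probab. 19 (2014).
\end{thebibliography}

\newpage
\begin{center}{\bf Supplement: technical lemmas and proofs}\end{center}
\renewcommand\thesection{\Alph{section}}
\setcounter{section}{0}

We write $\preceq$ for the order on symmetric matrices, $\lambda_j(A)$ for the $j$th largest eigenvalue of $A$, and ESD for empirical spectral distribution. An event holds \emph{with exponential probability} if its probability is at least $1-e^{-\delta p}$ for some $\delta>0$ and all large $p$. The constants $C,\delta$ may change from line to line.

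\section{Preliminaries and technical lemmas}

\subsection*{Quoted results}

Let $W$ be the $p\times n$ corner of an i.i.d.\ array with mean $0$ and variance $1$, where $p/n\to c\in(0,\infty)$. Let $A_p\succeq0$ be nonrandom, with ESD tending to a compactly supported $G\ne\delta_0$. Put
\[
g_G(a)=\int\frac t{a-t}\,\md G(t),\qquad\phi_{c,G}(a)=a\{1+cg_G(a)\}.
\]

\noindent{\bf(P1)} \cite{Sil,SC}. The ESD of $n^{-1}A_p^{1/2}WW^*A_p^{1/2}$ converges almost surely to a law $G_c$, whose right edge is $\inf\{\phi_{c,G}(a):a>\max\supp G\}$. If $c<1$ and $\min\supp G>0$, its left edge is $\sup\{\phi_{c,G}(a):0<a<\min\supp G\}$. If $a$ lies in one of these two ranges and $\phi_{c,G}'(a)>0$, then $g_{G_c}(\phi_{c,G}(a))=g_G(a)$.

\smallskip
\noindent{\bf(P2)} \cite{BS98,BS99,SC}. Suppose also that the entries have four moments and that $\|A_p\|$ is bounded. Let $a>\max\supp G$ satisfy $\phi_{c,G}'(a)>0$, and let its distance from the spectrum of $A_p$ be bounded away from zero for large $p$. Then almost surely, for large $p$, the number of sample eigenvalues above $\phi_{c,G}(a)$ equals the number of eigenvalues of $A_p$ above $a$.

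\smallskip
\noindent{\bf(P3)} \cite{BvH}. If a $p\times n$ matrix $Z$ has independent centred entries that are bounded by $L$ and have variance at most $\sigma^2$, then, with an absolute constant $C$,
\[
\Pp(\|Z\|>C\sigma\sqrt{p+n}+t)\le(p+n)e^{-t^2/(CL^2)} .
\]

\noindent{\bf(P4)} The Fuk--Nagaev inequality \cite{Nag}. If $\xi_i$ are independent and centred with $\sum\E\xi_i^2\le1$, then for $u,q>0$,
\[
\Pp\Big(\Big|\sum\xi_i\Big|\ge u\Big)\le\sum\Pp(|\xi_i|\ge u/q)+2e^q(1+u^2/q)^{-q}.
\]
Hence, for a column $\by$ of $Y$ and a vector $v$ with $\|v\|\le1$,
\begin{equation}\label{FN}
\Pp\{(v^*\by)^2\ge t\}\le q^2t^{-1}\omega(t/q^2)+2(eq/t)^q .
\end{equation}

\subsection*{The functions $\chi$ and $\psi$}

Let $h(a)=c_2\int(a-t)^{-1}\md H(t)$ for $a>b$, and let $G$ be the image of $H$ under $t\mapsto1/t$. Then $g_G(1/a)=-1-g(a)$ and
\begin{equation}\label{chi}
\phi_{c_2,G}(1/a)=1/a-h(a),
\end{equation}
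which equals $1/\chi(a)$ whenever it is positive. The function
\[
\phi_{c_2,G}(w)=w-c_2\int\frac{w}{1-tw}\,\md H(t)
\]
is strictly concave on $(0,1/b)$. It vanishes at $0$ and has slope $1-c_2>0$ there. So there is $a_0\ge b$ such that $\chi$ is nonincreasing on $(b,a_0]$ and $\chi'>0$ on $(a_0,\infty)$.

Apply (P1) to $B_p^{-1/2}\tS_2B_p^{-1/2}$ and take reciprocals. The ESD of $C_p$ converges almost surely to a law $\tH$ with compact support in $(0,\infty)$, and
\begin{equation}\label{sub}
\max\supp\tH=\gamma_\infty,\qquad g_{\tH}(\chi(a))=g(a)\quad(a>a_0).
\end{equation}

Let $\phi=\phi_{c_1,\tH}$, which is strictly convex on $(\gamma_\infty,\infty)$. By \eqref{sub}, $\psi=\phi\circ\chi$ on $(a_0,\infty)$. On $(b,a_0]$ both factors of $\psi$ are positive and nonincreasing. So there is $a_1\ge a_0$ such that $\psi$ is nonincreasing on $(b,a_1]$ and $\psi'>0$ on $(a_1,\infty)$. The distant spikes are those above $a_1$, and distinct distant spikes have distinct limits. Moreover,
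\begin{equation}\label{Phi}
\varrho_j=\Phi(\gamma_j),\qquad\text{where }\ \Phi(t)=\inf\{\phi(u):u>\max(t,\gamma_\infty)\}.
\end{equation}
The function $\Phi$ is continuous and nondecreasing. By (P1), applied conditionally on $Y$, the ESD of $F$ tends almost surely to $\tH_{c_1}$, whose right edge is $\varrho_\infty$.

\subsection*{Four lemmas}

\begin{lem}\label{tails}
For every $K>0$,
\begin{align*}
I_s(x)<\infty&\iff\sum_k\{4^k\Pp(x^2>K2^k)\}^s<\infty,\\
J_r(y)<\infty&\iff\sum_p\{p\,\Pp(y^2>Kp)\}^r<\infty .
\end{align*}
If $I_s(x)<\infty$, then $t^4\Pp(|x|>t)\to0$ and $I_{s+1}(x)<\infty$. If $J_r(y)<\infty$, then $J_{r+1}(y)<\infty$, $\E|y|^{2+\kappa}<\infty$ for $0<\kappa<2/r$, and $\sum_p\omega(\delta p)^r<\infty$ for every $\delta>0$.
\end{lem}

\begin{proof}
The equivalences follow from a change of variable and the monotonicity of tails. The claims about $x$ hold because the terms of a convergent series tend to zero. Since $t^2\Pp(|y|>t)\le1$, we have $J_{r+1}\le J_r$.

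If $J_r(y)<\infty$, the sequence $u_l=2^{l(1+1/r)}\Pp(y^2\ge2^l)$ is in $\ell^r$. Its boundedness gives the moments. Also
\[
2^{k/r}\omega(2^k)\le2\sum_{l\ge k}2^{-(l-k)/r}u_l .
\]
Young's convolution inequality gives $\sum_k2^k\omega(2^k)^r<\infty$. This is the last claim, since $\omega$ is nonincreasing.
\end{proof}

For a standardized variable $z$ and $L>0$, we use the \emph{truncation}
\[
z=z'+z'',\qquad z'=z1_{\{|z|\le L\}}-\E z1_{\{|z|\le L\}} .
\]
Here $z'$ is bounded and $\mathrm{Var}\,z'\le1$. As $L\to\infty$, $\mathrm{Var}\,z'\to1$ and $\sigma_L^2:=\mathrm{Var}\,z''\to0$.

\begin{lem}\label{quad}
Let $\by$ be a column of $Y$. The variables $\by^*Q\by$, over all $p$ and all nonrandom $Q\succeq0$ with $\tr Q\le1$, are uniformly integrable. Uniformly over these $Q$, $\E|\by^*Q\by-\tr Q|\to0$ as $\|Q\|\to0$.
\end{lem}

\begin{proof}
Truncate the entries. By the Cauchy--Schwarz inequality, $\E|\by^*Q\by-\by'^*Q\by'|\le3\sigma_L$. Also $\mathrm{Var}(\by'^*Q\by')\le C_L\tr Q^2\le C_L\|Q\|$. So the family is within $L^1$ distance $3\sigma_L$ of a family bounded in $L^2$, and $\E|\by^*Q\by-\tr Q|\le6\sigma_L+(C_L\|Q\|)^{1/2}$. Both claims follow, because $L$ is arbitrary.
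\end{proof}

In the next lemma and in Section~B, $n=n_2$, the columns of $Y$ are $\by_1,\dots,\by_n$, and $\E_l$ is expectation given the first $l$ columns.

\begin{lem}\label{barrier}
Fix $\mu,\eps,K>0$. Let $N_0\succ0$ be nonrandom with $h:=n^{-1}\tr N_0^{-1}\le K$. With exponential probability,
\[
N_0+\frac\mu n\sum_{i\le l}\by_i\by_i^*\succeq\Big(\frac ln\,\frac\mu{1+\mu h}-\eps\Big)I\qquad\text{for all }0\le l\le n .
\]
\end{lem}

\begin{proof}
Choose $L$ with $(1+\mu)K(1+K)/L\le\eps/3$. Let $D\ge1$ be a constant to be chosen below, and put $\eta=D\sqrt{L/n}$, which tends to zero. We construct adapted $d_l\in[-1,D]$ and $N_l\succ0$ such that $\tr N_l^{-1}$ is nonincreasing. At step $l$, write $R=N_{l-1}^{-1}$.

If $\tr R^2>Ln$, call the step irregular, and set $d_l=-1$ and $N_l=N_{l-1}+I/n$. Since $\|R\|\le\tr R\le Kn$,
\[
\tr R-\tr N_l^{-1}\ge\frac{\tr R^2}{n(1+K)}>\frac L{1+K}.
\]

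Otherwise the step is regular, and $\|R\|\le\sqrt{Ln}$. Put $\xi=\by_l^*R^2\by_l/\tr R^2$ and $\zeta=\by_l^*R\by_l/n$, and set
\[
d_l=\min\Big\{D,\frac{(1-\eta)^2\mu\xi}{1+\mu\zeta}\Big\},\qquad
N_l=N_{l-1}-\frac{d_l}nI+\frac\mu n\by_l\by_l^* .
\]
The matrix $(N_{l-1}-d_lI/n)^{-1}$ commutes with $R$ and lies between $R$ and $(1-\eta)^{-1}R$. Hence $N_l\succ0$, and the Sherman--Morrison formula gives
\[
\tr N_l^{-1}-\tr R\le\frac{\tr R^2}n\Big\{\frac{d_l}{1-\eta}-\frac{(1-\eta)\mu\xi}{1+\mu\zeta}\Big\}\le0 .
\]
This completes the construction. Since $\tr N_0^{-1}\le Kn$, at most $K(1+K)n/L$ steps are irregular.

At a regular step, Lemma~\ref{quad} applies conditionally. The variable $\xi$ has mean $1$ and is uniformly integrable, and $\E_{l-1}|\zeta-n^{-1}\tr R|\to0$ uniformly. Also $n^{-1}\tr R\le h$. So for $D$ large, and then $n$ large, $\E_{l-1}d_l\ge\mu/(1+\mu h)-\eps/3$. By the choice of $L$,
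\[
\frac1n\sum_{i\le l}\E_{i-1}d_i\ge\frac ln\,\frac\mu{1+\mu h}-\frac{2\eps}3\qquad(l\le n).
\]
By Azuma's inequality, with exponential probability the sums $n^{-1}\sum_{i\le l}d_i$ differ from the left sides by at most $\eps/3$. It remains to note that
\[
0\prec N_l\preceq N_0+\frac\mu n\sum_{i\le l}\by_i\by_i^*-\frac1n\sum_{i\le l}d_i\,I .\qedhere
\]
\end{proof}

\begin{lem}\label{plant}
Let $Z$ be an infinite array of i.i.d.\ copies of $z$, and fix $r\ge1$. Let $\mathcal R_{k,i}$, for $k\ge1$ and $i\le r$, be pairwise disjoint finite sets of positions with $|\mathcal R_{k,i}|=L_k$. Suppose that $\nu_k=L_k\Pp(|z|>t_k)>0$. Form the \emph{planted array} $Z^{(k)}$ as follows. Independently for each $i$, choose a uniform position in $\mathcal R_{k,i}$, and replace its entry by a new copy of $z$ conditioned on $|z|>t_k$. Suppose that $\Pp(Z^{(k)}\in\mathcal E_k)\to1$.
\begin{enumerate}
\item[{\rm(a)}] If $\nu_k\to0$, then $\Pp(Z\in\mathcal E_k)\ge(1-o(1))\nu_k^r$.
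\item[{\rm(b)}] If $\sum\nu_k^r=\infty$, then almost surely $Z\in\mathcal E_k$ for infinitely many $k$.
\end{enumerate}
The measurable sets $\mathcal E_k$ may depend on a further independent array.
\end{lem}

\begin{proof}
In (a), let $\theta_k=1$. In (b), choose $\theta_k\in(0,1]$ with $\theta_k\nu_k\to0$ and $\sum(\theta_k\nu_k)^r=\infty$. This is possible because $\sum\min(\nu_k,\eps)^r=\infty$ for every $\eps>0$.

Mark each entry of $\bigcup_i\mathcal R_{k,i}$ whose modulus exceeds $t_k$, independently with probability $\theta_k$. Let $A_k$ be the event that each $\mathcal R_{k,i}$ contains exactly one mark. These events are independent, and $\Pp(A_k)\sim(\theta_k\nu_k)^r$.

Given $A_k$, the marked positions and values have the planted law. The other entries of these sets are independent and conditioned to be unmarked. So the conditional law of $Z$ is within total variation distance $r\theta_k\nu_k$ of the law of $Z^{(k)}$. The events $E_k=A_k\cap\{Z\in\mathcal E_k\}$ therefore satisfy $\Pp(E_k)\sim\Pp(A_k)$, which proves (a).

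For $k\ne l$ we have $\Pp(E_k\cap E_l)\le\Pp(A_k)\Pp(A_l)$. In case (b), the Kochen--Stone inequality \cite{KS} then gives
\[
\Pp(E_k\text{ infinitely often})\ge\limsup_N\frac{\{\sum_{k\le N}\Pp(E_k)\}^2}{\sum_{k,l\le N}\Pp(E_k\cap E_l)}=1 .\qedhere
\]
\end{proof}

A planted column will be handled by the following inequality. If $w^2>K\ge4$, $e_i$ is a coordinate vector and $v\in\mathbb R^p$, then
\begin{equation}\label{jump}
(we_i+v)(we_i+v)^*\succeq\sqrt K\,e_ie_i^*-2K^{-1/2}\|v\|^2I .
\end{equation}
It follows from $(s+t)^2\ge\theta s^2-\theta(1-\theta)^{-1}t^2$ with $\theta=K^{-1/2}$.

\section{Proof of Theorem \ref{one}}

Write $B=B_p$. Let $B^{(i)}$ be $B$ with its $i$ largest eigenvalues replaced by zero. If $\tS_2\succ0$, then by the law of inertia the number of $\gamma_{p,j}$ above $\mu$ equals the number of negative eigenvalues of $\mu\tS_2-B$.

\medskip\noindent\emph{Step 1: the upper bound.}
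Let $\mu>\gamma_{i+1}$, and choose $a>\beta_{i+1}$ with $\chi(a)<\mu$. By \eqref{chi}, this inequality says that $\mu/(1+\mu h(a))>a$. Apply Lemma~\ref{barrier} with $N_0=aI-B^{(i)}$, for which $n^{-1}\tr N_0^{-1}\to h(a)$. For some $\tau>0$, with exponential probability,
\begin{equation}\label{pos}
\mu\tS_2-B^{(i)}\succeq\tau I .
\end{equation}
In particular, $\tS_2\succ0$. Since $B-B^{(j-1)}$ has rank $j-1$, the choice $i=j-1$ proves (i).

The convergence of the ESD of $C_p$ gives
\begin{equation}\label{edge}
\liminf_p\gamma_{p,j}\ge\gamma_\infty\quad\text{almost surely.}
\end{equation}
Together with (i), this proves (ii) when $\gamma_j=\gamma_\infty$.

\medskip\noindent\emph{Step 2: a resolvent that is nearly a martingale.}
Let $k=j+r-1$, and suppose that $\gamma_k>\gamma_\infty$. Then $k\le M$, $\beta_k>a_0$ and $\gamma_k=\chi(\beta_k)$. Choose $a\in(a_0,\beta_k)$ with $\mu:=\chi(a)>\gamma_k-\eps$. By \eqref{chi},
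\begin{equation}\label{fix}
a=\frac{\mu}{1+\mu h(a)} .
\end{equation}
Define
\[
N_l=a\Big(1-\frac ln\Big)I-B^{(M)}+\frac\mu n\sum_{i\le l}\by_i\by_i^*,\qquad0\le l\le n .
\]
Take $a'\in(a_0,a)$. Since $\chi(a')<\mu$, we have $f:=\mu/(1+\mu h(a'))>a'$. For any $\eps'>0$, Lemma~\ref{barrier} started from $a'I-B^{(M)}$ gives, with exponential probability,
\[
N_l\succeq\Big\{\Big(1-\frac ln\Big)(a-a')+\frac ln(f-a')-\eps'\Big\}I\qquad(l\le n).
\]
So for some $\tau>0$ the event $\mathcal A=\{N_l\succeq2\tau I\text{ for all }l\}$ has exponential probability.

Let $R_l=(N_{l-1}-aI/n)^{-1}$ if $N_{l-1}\succeq2\tau I$, and let $R_l=0$ otherwise. Then $R_l$ is determined by the first $l-1$ columns, and $0\preceq R_l\preceq\tau^{-1}I$ for large $n$. Put
\[
\Xi_l=\frac{\mu R_l\by_l\by_l^*R_l}{1+\mu\by_l^*R_l\by_l/n}.
\]
On $\mathcal A$, the Sherman--Morrison formula and the resolvent identity give
\[
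N_l^{-1}-N_{l-1}^{-1}=n^{-1}(aR_l^2-\Xi_l)+O(n^{-2}).
\]
Here and below, error terms are in operator norm, with nonrandom bounds uniform in $l$.

For unit vectors $v$, Lemma~\ref{quad} shows that $(v^*R_l\by_l)^2$ is conditionally uniformly integrable. It also shows that $n^{-1}(\by_l^*R_l\by_l-\tr R_l)\to0$ in conditional $L^1$, uniformly. Hence
\[
\E_{l-1}\Xi_l=\frac{\mu R_l^2}{1+\mu n^{-1}\tr R_l}+o(1).
\]
On $\mathcal A$, put $h_l=n^{-1}\tr N_l^{-1}$, so that $n^{-1}\tr R_l=h_{l-1}+O(1/n)$. The map $h\mapsto\mu/(1+\mu h)$ is Lipschitz on $[0,\infty)$. Summing the increments and using \eqref{fix}, we obtain on $\mathcal A$
\begin{equation}\label{mart}
N_l^{-1}=N_0^{-1}-\frac1n\sum_{i\le l}(\Xi_i-\E_{i-1}\Xi_i)+\Delta_l,\qquad
\|\Delta_l\|\le\frac Cn\sum_{i<l}|h_i-h(a)|+o(1).
\end{equation}

Apply $n^{-1}\tr$ to \eqref{mart}. We have $0\le n^{-1}\tr\Xi_i\le\|R_i\|\le1/\tau$ and $h_0\to h(a)$. By Azuma's inequality, for each $\eps'>0$ and with exponential probability,
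\[
|h_l-h(a)|\le\eps'+\frac Cn\sum_{i<l}|h_i-h(a)|\qquad(l\le n).
\]
Gronwall's inequality bounds the left side by $e^C\eps'$. So for each $\eta>0$, $\|\Delta_n\|\le\eta$ with exponential probability.

Write $B=B^{(M)}+UDU^*$, where $D=\mathrm{diag}(\beta_{p,1},\dots,\beta_{p,M})$ and the columns of $U$ are the corresponding orthonormal eigenvectors. The matrices $W_l=U^*\Xi_lU\succeq0$ have rank at most one. Since $B^{(M)}U=0$, \eqref{mart} gives
\begin{equation}\label{small}
U^*N_n^{-1}U=a^{-1}I_M-\frac1n\sum_{l\le n}(W_l-\E_{l-1}W_l)+U^*\Delta_nU .
\end{equation}

We will use the following consequence, valid for small $\eta$ and large $p$.
\begin{quote}
$(\ast)$ Suppose that $\mathcal A$ holds and that $U^*N_n^{-1}U-a^{-1}I_M$ is within $4\eta$ of a matrix of rank at most $r-1$. Then $\gamma_{p,j}>\mu$.
\end{quote}
Indeed, $\beta_k/a>1$, so by Weyl's inequalities $D^{1/2}U^*N_n^{-1}UD^{1/2}$ has at least $k-r+1=j$ eigenvalues above $1$. Therefore $\mu\tS_2-B=N_n-UDU^*$ has at least $j$ negative eigenvalues.

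\medskip\noindent\emph{Step 3: convergence in probability, and part (iii).}
Put $w_l=\|W_l\|\le\mu\|U^*R_l\by_l\|^2$. These variables are conditionally uniformly integrable, by Lemma~\ref{quad}. Truncation at a large constant shows that the martingale term in \eqref{small} tends to zero in $L^1$. Now $(\ast)$ with $r=1$, together with (i), gives $\gamma_{p,j}\to\gamma_j$ in probability.

For (iii), Rosenthal's inequality gives $\E_{l-1}w_l^{1+\kappa/2}\le C$. Choose $\theta\in(0,1)$ with $(1-\theta)(1+\kappa/2)\ge1+\theta$, and an integer $Q\ge q/\theta$. Let $W_l'=W_l1_{\{w_l\le n^{1-\theta}\}}$. Then $\|\E_{l-1}(W_l-W_l')\|\le\eta$ for large $n$.

If $n$ adapted events each have conditional probability at most $\pi$, then at least $i$ of them occur with probability at most $(n\pi)^i$. We exclude three events.
\begin{enumerate}
\item[(a)] $\|n^{-1}\sum_l(W_l'-\E_{l-1}W_l')\|>\eta$. The entries of $W_l'$ are bounded by $n^{1-\theta}$ and have conditional second moments at most $Cn^{1-\theta}$. By Freedman's inequality, the probability is at most $C\exp(-\delta n^\theta)$.
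\item[(b)] At least $Q$ indices have $w_l>n^{1-\theta}$. By Markov's inequality, the probability is at most $Cn^{-Q\theta}\le Cn^{-q}$.
\item[(c)] At least $r$ indices have $w_l>\eta n/Q$. Apply \eqref{FN} conditionally to the $M$ columns of $\tau R_lU$, with $q+1$ in place of $q$. The probability is at most $C\omega(\delta n)^r+Cn^{-q}$.
\end{enumerate}
Outside these events, the indices with $n^{1-\theta}<w_l\le\eta n/Q$ contribute at most $\eta$ to $n^{-1}\sum_lW_l$. The indices with larger $w_l$ contribute a matrix of rank at most $r-1$. So \eqref{small} and $(\ast)$ prove (iii).

\medskip\noindent\emph{Step 4: case (L).}
Let $\gamma_j>\gamma_\infty$. Take $a\in(a_0,\beta_j)$ and $\mu=\chi(a)$. Split $Y$ into its first $M$ rows $Y_1$ and its remaining rows $Y_2$. By \eqref{pos} with $i=M$, almost surely for large $p$,
\[
N:=\mu n^{-1}Y_2Y_2^*-B_{p,2}\succeq\tau I .
\]
The Schur complement of $N$ in $\mu\tS_2-B$ is
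\[
\mu n^{-1}Y_1VY_1^*-B_{p,1},\qquad V=I_n-\mu n^{-1}Y_2^*N^{-1}Y_2 .
\]
The nonzero eigenvalues of $I_n-V$ are those of $I+N^{-1/2}B_{p,2}N^{-1/2}$, so $\|V\|\le C$. The eigenvalues of $N^{-1}B_{p,2}$ are bounded. They equal $t/(\mu-t)$, where $t$ runs over the eigenvalues of $B_{p,2}(n^{-1}Y_2Y_2^*)^{-1}$, whose ESD tends to $\tH$. By \eqref{sub}, almost surely
\[
n^{-1}\tr V\to1-c_2-c_2g_{\tH}(\mu)=a/\mu .
\]

Truncate $Y_1=Y_1'+Y_1''$. The Hanson--Wright inequality, applied conditionally on $Y_2$, gives
\[
n^{-1}Y_1'VY_1'^*-(\mathrm{Var}\,y')(n^{-1}\tr V)I_M\to0\quad\text{almost surely.}
\]
The rows of $Y_1$ are the same $M$ rows of the array for every $p$. So the strong law gives $n^{-1}\tr Y_1''Y_1''^*\to M\sigma_L^2$ and $n^{-1}\tr Y_1'Y_1'^*\to M\,\mathrm{Var}\,y'$. Letting $L\to\infty$ through the integers, we get $\mu n^{-1}Y_1VY_1^*\to aI_M$ almost surely.

Since $\beta_j>a$, the Schur complement eventually has at least $j$ negative eigenvalues, and then $\gamma_{p,j}>\chi(a)$. Letting $a\uparrow\beta_j$ completes the proof of (ii).

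\medskip\noindent\emph{Step 5: case (D).}
We may assume that $y$ is unbounded, as (iv) is trivial otherwise. For $i\le r$, let $\mathcal R_{p,i}$ consist of the positions in row $p+1-i$ that lie in the $i$th of $r$ disjoint blocks of $\lfloor n/r\rfloor$ columns. These sets are pairwise disjoint when $p$ runs through one residue class modulo $r$. Use the threshold $t_p=\sqrt{Kn}$. Then $\nu_p=\lfloor n/r\rfloor\Pp(y^2>Kn)\to0$.

In the planted array, the $i$th modified column divided by $\sqrt n$ has the form $we_{p+1-i}+v$, with $w^2>K$. By the weak law, $\|v\|^2\le1$ with probability tending to one. By \eqref{jump},
\[
\tS_2\succeq S'+\sqrt K\sum_{i\le r}e_{p+1-i}e_{p+1-i}^*-2rK^{-1/2}I,
\]
where $S'$ is the contribution of the $n-r$ unmodified columns.

Let $\mu=\gamma_{j+r}+\eps$. By Step 1 applied to these columns, $\mu S'-B^{(j+r-1)}\succeq\tau I$ with probability tending to one, where $\tau$ does not depend on $K$. Choose $K\ge4$ with $\mu\sqrt K\ge\sup_p\|B_p\|$ and $2r\mu K^{-1/2}<\tau$. Then
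\[
\mu\tS_2-B^{(j+r-1)}-\sum_{i\le r}\beta_{p,i}\,e_{p+1-i}e_{p+1-i}^*\succ0 .
\]
In case (D), this matrix differs from $\mu\tS_2-B$ by a matrix of rank $j-1$. So $\gamma_{p,j}<\mu$ in the planted array, with probability tending to one.

Lemma~\ref{plant}(a), applied in each residue class, gives the bound in (iv) after $K$ is enlarged. If $J_r(y)=\infty$, then $\sum\nu_p^r$ diverges along the multiples of $r$, by Lemma~\ref{tails}. Lemma~\ref{plant}(b) completes the proof. \qed

\section{Proofs of Theorems \ref{limits} and \ref{iff}}

We first treat the numerator. The largest eigenvalues of $C_p$ need not converge, and the next lemma allows for this.

\begin{lem}\label{num}
Let $A_p\succeq0$ be nonrandom and bounded in norm, with ESD tending to $\tH$ and $\lambda_{M+1}(A_p)\to\gamma_\infty$. Put $\ell_{p,j}=\lambda_j(A_p^{1/2}\tS_1A_p^{1/2})$ and $t_{p,j}=\Phi(\lambda_j(A_p))$.
\begin{enumerate}
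\item[{\rm(a)}] If $t^4\Pp(|x|>t)\to0$, then $\ell_{p,j}-t_{p,j}\to0$ in probability.
\item[{\rm(b)}] If $I_s(x)<\infty$, then almost surely
\[
\liminf_p(\ell_{p,j}-t_{p,j})\ge0\quad\text{and}\quad\limsup_p(\ell_{p,j+s-1}-t_{p,j})\le0 .
\]
\end{enumerate}
\end{lem}

\begin{proof}
\emph{Bounded entries.} We show that $\ell_{p,j}-t_{p,j}\to0$ almost surely if $x$ is bounded. Take rationals $u>\gamma_\infty$ and $\eta\in(0,u-\gamma_\infty)$ with $\phi'(u)>0$. Whenever $A_p$ has an eigenvalue within $\eta$ of $u$, replace its $M$ largest eigenvalues by zero. Then (P2) applies to the modified sequence. We work on the event where its conclusion holds for all such $u$ and $\eta$, and where the conclusion of (P1) holds.

Consider any subsequence along which $\lambda_i(A_p)\to u_i$ for $i\le M$, and put $u_i=\gamma_\infty$ for $i>M$. For $u$ as above and different from all $u_i$, eventually $\ell_{p,j}>\phi(u)$ if and only if $u_j>u$. By (P1), also $\liminf\ell_{p,j}\ge\Phi(\gamma_\infty)$. Hence $\ell_{p,j}\to\Phi(u_j)$ along the subsequence. The claim follows by compactness.

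\emph{Decomposition.} Under either hypothesis, $\Pp(|x|>t)=o(t^{-4})$. Fix $\sigma>0$, and truncate $X=X'+X''$ with $\sigma_L\le\sigma$. Split $X''=X_1+X_2+X_3$ according as $|x''|$ lies in $[0,p^{3/8}]$, $(p^{3/8},\sigma\sqrt p]$ or $(\sigma\sqrt p,\infty)$.

The entries of $X_1$ have mean $O(p^{-9/8})$. By (P3) and the Borel--Cantelli lemma, $\|X_1\|\le C\sigma\sqrt p$ almost surely for large $p$, where $C$ depends only on $c_1$.

Some row or column of $X_2$ has six nonzero entries with probability at most $O(p)\,O(p^{-1/2})^6=O(p^{-2})$. So almost surely for large $p$, all absolute row and column sums of $X_2$ are at most $5\sigma\sqrt p$. The same bound then holds for $\|X_2\|$.

Finally, $\Pp(X_3\ne0)\to0$. Compare the singular values of $n_1^{-1/2}A_p^{1/2}X$ with those of $n_1^{-1/2}A_p^{1/2}X'$, and apply the bounded case to $X'$ after rescaling. Letting $\sigma\to0$ proves (a).

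\emph{Part (b).} For $2^k\le p<2^{k+1}$ and large $k$, every nonzero entry of $X_3$ lies in a fixed corner of the array with $O(4^k)$ positions, and has $|x|>\sigma2^{k/2}/2$. The probability that this corner contains $s$ such entries is at most $C\{4^k\Pp(|x|>\sigma2^{k/2}/2)\}^s$. This is summable, by Lemma~\ref{tails}. So almost surely $X_3$ eventually has at most $s-1$ nonzero entries. Weyl's inequality for singular values gives the upper bound in (b), on letting $\sigma\to0$.

For the lower bound, fix an integer $Q>s$. The nonzero columns of $X_3$ lie in at most $s-1$ residue classes modulo $Q$. Delete $s-1$ classes containing them. This removes $X_3$ and does not increase any singular value.

There are finitely many choices of the deleted classes. For each choice, the remaining part of $X'$ is a corner of an i.i.d.\ array, with limiting ratio $c'=c_1Q/(Q-s+1)$. The bounded case applies to all these arrays at once, and $\phi_{c',\tH}\ge\phi$ on $(\gamma_\infty,\infty)$. Letting $\sigma\to0$ gives
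\[
\liminf_p\{\ell_{p,j}-Q^{-1}(Q-s+1)t_{p,j}\}\ge0 .
\]
Now let $Q\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{limits}]
By Theorem~\ref{one}(i),(ii) and \eqref{sub}, for almost every $Y$ the sequence $A_p=C_p$ satisfies the hypotheses of Lemma~\ref{num} from some $p$ on. We apply that lemma conditionally on $Y$.

\emph{Part (i).} This follows from Lemma~\ref{num}(a), Theorem~\ref{one}(ii) and \eqref{Phi}.

\emph{Part (iii).} If $s_x<\infty$, then almost surely
\begin{equation}\label{liminf}
\liminf_p\lambda_{p,j}=\Phi\big(\liminf_p\gamma_{p,j}\big).
\end{equation}
The inequality $\ge$ is Lemma~\ref{num}(b). For the reverse inequality, fix $Y$ and take a subsequence along which $\gamma_{p,j}$ tends to its lower limit. By Lemma~\ref{num}(a), $\lambda_{p,j}-\Phi(\gamma_{p,j})\to0$ almost surely along a further subsequence.

Next, almost surely
\[
\gamma_{j+r_y-1}\le\liminf_p\gamma_{p,j}\le\gamma_j .
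\]
The right inequality follows from Theorem~\ref{one}(i). The left one is \eqref{edge} if $\gamma_{j+r_y-1}=\gamma_\infty$. Otherwise $r_y<\infty$, and it follows from Theorem~\ref{one}(iii) with $r=r_y$ and $q=2$, Lemma~\ref{tails} and the Borel--Cantelli lemma.

In case (L), the right inequality is an equality by Theorem~\ref{one}(ii). In case (D), the left one is an equality. This is trivial if $r_y=1$. Otherwise apply Theorem~\ref{one}(iv) with $r=r_y-1$, or with $r=M+1$ if $r_y=\infty$. Now \eqref{liminf} and \eqref{Phi} give (iii).

\emph{Part (ii).} The inequality $\limsup\lambda_{p,j}\le\varrho_{j-s_x+1}$ is trivial if $j<s_x$. Otherwise it follows from Lemma~\ref{num}(b) and Theorem~\ref{one}(i). If $s_x=1$, the reverse inequality follows from (i).

Let $s_x>1$ and $r=\min(s_x-1,j)$, so that $I_r(x)=\infty$. It remains to show that $\limsup\lambda_{p,j}\ge\varrho_{j-r}$. We use Lemma~\ref{plant} along $p=2^k$, with threshold $\sqrt{Kn_1}$, where $K\ge4$. Let $\mathcal R_{k,i}$ be the product of the rows in $(p/2,p]$ and the $i$th of $r$ disjoint blocks of $\lfloor n_1/r\rfloor$ columns. By Lemma~\ref{tails}, $\sum\nu_k^r=\infty$.

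In the planted array, let $F'$ be the contribution of the unmodified columns to $C_p^{1/2}\tS_1C_p^{1/2}$. The planted rows $l_1,\dots,l_r$ are independent and uniform on $(p/2,p]$, and they are independent of $(F',C_p)$. Put $f_i=C_p^{1/2}e_{l_i}$. By \eqref{jump}, the weak law and Theorem~\ref{one}(i), with probability tending to one,
\[
C_p^{1/2}\tS_1C_p^{1/2}\succeq F'+\sqrt K\sum_{i\le r}f_if_i^*-CK^{-1/2}I,
\]
where $C$ does not depend on $K$.

If $r<j$, then $s_x<\infty$, so (i) applies to $F'$. For small $\eps>0$, with probability tending to one, $F'\succeq(\varrho_{j-r}-\eps)VV^*$, where $V$ consists of the leading $j-r$ orthonormal eigenvectors of $F'$. If $r=j$, we use only $F'\succeq0$ and omit $V$.

Given $(F',C_p)$, the mean of $\|V^*f_i\|^2$ is at most $2j\|C_p\|/p$. For $i\ne i'$, the mean of $(f_i^*f_{i'})^2$ is at most $4\|C_p\|^2/p$. Fix $\delta>0$ with $2\delta<\min\supp\tH$. The spectral projection $\Pi$ of $C_p$ for $[0,2\delta]$ has rank $o(p)$. So $\|f_i\|^2\ge2\delta(1-\Pi_{l_il_i})\ge\delta$ with probability tending to one.

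Thus the columns of $V$ and the vectors $f_i$ are $j$ asymptotically orthogonal vectors with norms bounded below. Passing to their Gram matrix, we find that in the planted array, with probability tending to one,
\[
\lambda_{p,j}\ge\min(\varrho_{j-r},\delta\sqrt K)-CK^{-1/2}-2\eps .
\]
By Lemma~\ref{plant}(b), this almost surely holds infinitely often in the original array. Let $K\to\infty$ and $\eps\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{iff}]
Since $\alpha$ is distant, $\varrho_i=\psi(\alpha)$ exactly for $k+1\le i\le k+m$. By Theorem~\ref{limits}(ii), the upper limit of $\lambda_{p,k+s}$ is $\psi(\alpha)$ if and only if $s_x\le s$.

Suppose that $s_x\le s$. By Theorem~\ref{limits}(iii), the lower limit is $\psi(\alpha)$ in case (L). Its least value over all eigenvectors is $\varrho_{k+s+r_y-1}$, which equals $\psi(\alpha)$ if and only if $r_y\le m-s+1$.

By Lemma~\ref{tails}, these two conditions mean $I_s(x)<\infty$ and $J_{m-s+1}(y)<\infty$. They hold for all $s\le m$ exactly when $s_x=r_y=1$.
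\end{proof}

\section{Proof of Theorem \ref{est}}

Here $s_x=1$. By Theorem~\ref{limits}(ii), almost surely $\limsup\lambda_{p,d+1}\le\varrho_\infty$. The ESD of $F$ tends to $\tH_{c_1}$. So by (P1) and \eqref{sub}, almost surely, for all $a>a_1$,
\[
\hat g(\psi(a))\to g_{\tH_{c_1}}(\phi(\chi(a)))=g(a),\qquad\text{and hence}\qquad\hat a(\psi(a))\to a .
\]
The function $\hat a$ is nondecreasing, and $\psi$ is continuous and strictly increasing near $\alpha>a_1$. So on an event of probability one, and along any subsequence, $\hat\alpha_{k+s}\to\alpha$ if and only if $\lambda_{p,k+s}\to\psi(\alpha)$. Parts (i) and (ii) now follow from Theorems~\ref{limits}(i) and~\ref{iff}.

Since $\limsup\lambda_{p,k+s}=\psi(\alpha)$, we also have $\limsup\hat\alpha_{k+s}\le\alpha$ for every $s\le m$. The average therefore tends to $\alpha$ if and only if each of its terms does. By (ii), this holds almost surely for all eigenvectors if and only if $J_1(y)<\infty$, that is, $\E y^4<\infty$. \qed

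\end{document}
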